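# Parameter-Free and Variance-Dependent Minimax Regret for Linear Mixture Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in Stochastic Shortest Path (SSP) problems whose transition kernel is a $d$-dimensional linear mixture. The best known regret over $K$ episodes is $\tilde O(dB\sqrt K+d^2B)$ (Di et al., 2023). It requires an upper bound $B$ on the optimal cost-to-go $B_*$, together with either the minimum cost $c_{\min}$ or the optimal hitting time $T_*$. We obtain $\tilde O(dB_*\sqrt K+d^2B_*)$ regret with none of this knowledge, even when costs can be zero, and $T_*$ enters only through logarithms. For positive costs, a simpler algorithm replaces $B_*^2K$ by the cumulative variance of the optimal value function. We also prove that a single episode can force $\Omega(d^2B_*)$ regret, and that a nearly logarithmic dependence on the horizon is unavoidable. Hence the minimax regret is $\tilde\Theta(dB_*\sqrt K+d^2B_*)$ for every $K\ge1$.

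## 1. Introduction

In an SSP, an agent pays a cost at each step until it reaches a goal state. Unlike a finite-horizon problem, an SSP announces neither the range $B_*$ of its optimal value function nor the time $T_*$ that the optimal policy needs. Both depend on the unknown transitions.

For linear mixture SSPs, Min et al. (2022) proved an $\Omega(dB_*\sqrt K)$ lower bound. The algorithm LEVIS$^{++}$ of Di et al. (2023) matches it when $K\ge d^2$, provided that it is given an accurate bound on $B_*$ and one of $c_{\min}$ and $T_*$. They left the design of a parameter-free algorithm open. Even for tabular SSPs, the parameter-free bound of Tarbouriech et al. (2021) has an additive term cubic in $B_*$ and, for general costs, another that is linear in $T_*$. This leads to the following question:

*What is the optimal regret for linear mixture SSPs when the learner has no prior knowledge?*

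We determine it up to logarithmic factors. Our contributions are as follows.

- For positive costs, we give an algorithm whose only tuning input is the confidence level. Its regret is $\tilde O(d\sqrt{\mathrm{Var}_K}+d^2B_*)$, where $\mathrm{Var}_K$ is the cumulative variance of the optimal value function. The regret never exceeds $\tilde O(dB_*\sqrt K+d^2B_*)$, and it is polylogarithmic in $K$ on deterministic instances.
- For general costs, we give a parameter-free algorithm with regret $\tilde O(dB_*\sqrt K+d^2B_*)$. To our knowledge, polylogarithmic dependence on an unknown $T_*$ under general costs is new even for tabular SSPs.
- We show that neither the term $d^2B_*$ nor the dependence on the horizon can be removed, even when $B_*$, $T_*$ and $c_{\min}$ are known up to constants.

**Table 1.** Regret for linear mixture SSPs, omitting logarithmic factors.

| Algorithm | Regret | Costs | Must know |
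|---|---|---|---|
| LEVIS$^{+}$ (Min et al., 2022) | $dB\sqrt{K/c_{\min}}$ | positive | $B\ge B_*$ |
| LEVIS$^{++}$ (Di et al., 2023) | $dB\sqrt K+d^2B$ | positive | $B$, $c_{\min}$ |
| $\rho$-LEVIS$^{++}$ (Di et al., 2023) | $dB\sqrt K+d^2B$ | general | $B$, $T_*$, $K$ |
| **LIVIS (Theorem 5.1)** | $d\sqrt{\min\{\mathrm{Var}_K,B_*^2K\}}+d^2B_*$ | positive | nothing |
| **Meta-LIVIS (Theorem 5.3)** | $dB_*\sqrt K+d^2B_*$ | general | nothing |
| Lower bound (Min et al., 2022) | $dB_*\sqrt K$ | positive | – |
| **Lower bound (Theorem 5.5)** | $d^2B_*$ | positive | – |

**Notation.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$. The squared Hellinger distance is $\mathsf H^2(p,p')=\frac12\sum(\sqrt p-\sqrt{p'})^2=1-\sum\sqrt{pp'}$. Logarithms are natural. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

## 2. Related Work

**Tabular SSP.** The minimax rate was settled by Rosenberg et al. (2020), Cohen et al. (2021) and Tarbouriech et al. (2021). Xu et al. (2026) study posterior sampling. Chen et al. (2023, Theorem 37) show that, under general costs and without prior knowledge, the regret cannot be *completely* independent of $T_*$. Theorem 5.3 shows that a polylogarithmic dependence suffices.

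In tabular finite-horizon problems the horizon can be removed entirely (Zhang et al., 2022; Zhou et al., 2026). Theorem 5.5 rules out the analogous result for linear mixture SSPs. In average-reward problems, not knowing the bias span forces a lower-order term quadratic in the span (Zamir et al., 2026). Our bounds show that there is no such penalty for not knowing $B_*$.

**RL with Linear Function Approximation.** For finite-horizon linear mixture MDPs, Zhou and Gu (2022) obtained nearly horizon-free regret, and Zhao et al. (2023) obtained variance-dependent regret. Both use weighted regression and a known range of returns. The work closest to ours in method is Z. Wang et al. (2024). They show that likelihood confidence sets give second-order bounds for finite-horizon problems with returns in $[0,1]$, in terms of an eluder dimension of Hellinger distances.

**Linear Mixture SSP.** Min et al. (2022) introduced the model and the planning routine DEVI, which we reuse. Chen et al. (2022) proved an $\tilde O(B_*\sqrt{dT_*K}+dB_*\sqrt K)$ bound. Di et al. (2023) removed the polynomial dependence on $T_*$ and $1/c_{\min}$.

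## 3. Preliminaries

**Stochastic Shortest Path.** An instance consists of finite sets $\mathcal S$ and $\mathcal A$, an unknown kernel $\mathbb P$, a known cost $c:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_{\rm init}$, and an absorbing, cost-free goal $g\ne s_{\rm init}$. Our regret bounds do not depend on $|\mathcal S|$ or $|\mathcal A|$. Let $c_{\min}=\min_{s\ne g,a}c(s,a)$. We write $\mathbb PV(s,a)$ and $\mathbb VV(s,a)$ for the mean and variance of $V(s')$ under $s'\sim\mathbb P(\cdot|s,a)$.

**Linear Mixture SSP.** For known features $\phi(s'|s,a)\in\mathbb R^d$, put $\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ and $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$.

**Assumption 3.1** (Min et al., 2022). $\mathbb P=\mathbb P_{\theta^*}$ with $\|\theta^*\|_2\le\sqrt d$, and $\|\phi_V(s,a)\|_2\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.

Di et al. (2023) state both bounds with $1$ in place of $\sqrt d$, so our upper bounds cover their setting. Taken literally, unit bounds force $\theta^*=\phi_{\mathbf 1}(s,a)$, so lower bounds need a normalization like the one above.

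Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $\mathbb P_\theta$ is a kernel with $g$ absorbing. It is compact and convex, and it contains $\theta^*$.

**Proper Policies.** A stationary deterministic policy is proper if it reaches $g$ almost surely from every state.

**Assumption 3.2.** A proper policy exists.

Both assumptions are in force throughout.

**Value Function.** Let $\pi^*$ be an optimal proper policy and $V^*$ its expected cost-to-go. Let $T_*$ be its largest expected time to reach $g$, and let $B_*=\max\{1,\max_sV^*(s)\}$. Note that $B_*\le T_*$. If $c_{\min}>0$, then $V^*(s)=\min_a\{c(s,a)+\mathbb PV^*(s,a)\}$, and no strategy has expected cost below $V^*$ (Bertsekas and Tsitsiklis, 1991).

**Regret.** Each episode starts at $s_{\rm init}$ and ends at $g$. If the first $K$ episodes take $T$ steps, we define
$$R_K=\sum_{t=1}^Tc(s_t,a_t)-KV^*(s_{\rm init}),\qquad \mathrm{Var}_K=\sum_{t=1}^T\mathbb VV^*(s_t,a_t).$$
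We set $R_K=\infty$ if $T=\infty$.

## 4. The Proposed Algorithms

### 4.1 Algorithm Description

Fix $\rho\in[0,1]$, and let $c_\rho=\max\{c,\rho\}$ off the goal and $c_\rho(g,\cdot)=0$. Given a set $\mathcal C\subseteq\Theta$ and $q\in(0,1]$, the DEVI operator is
$$\mathcal LV(s)=\min_aQ_V(s,a),\qquad Q_V(s,a)=c_\rho(s,a)+(1-q)\min_{\theta\in\mathcal C}\langle\phi_V(s,a),\theta\rangle .$$
Denote the learner's $t$-th transition by $(s_t,a_t,s_t')$. Play continues from $s_t'$, or from $s_{\rm init}$ if $s'_t=g$. Define
$$\ell_N(\theta)=\sum_{t\le N}\log\mathbb P_\theta(s'_t|s_t,a_t),\qquad\beta_N=2d\log(N+1)+2\log(1/\delta)+3 .$$

> **Algorithm 1: LIVIS$(\rho,\delta)$** (Likelihood Value Iteration for SSP)
>
> Initialize $N=0$, $\mathcal C=\Theta$, $q=1$, $V=0$, $b=1$. Repeat the following *interval*.
>
> 1. Set $W=0$. While $W<b$:
>    - Set $N\leftarrow N+1$ and $t=N$. Play $a_t\in\arg\min_aQ_V(s_t,a)$ and observe $s_t'$.
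>    - Set $w_t=\max_{\theta,\theta'\in\mathcal C}\langle\phi_V(s_t,a_t),\theta-\theta'\rangle$ and $\bar w_t=w_t+2qb$.
>    - Set $W\leftarrow W+\bar w_t$.
> 2. Set $\mathcal C\leftarrow\{\theta\in\mathcal C:\ell_N(\theta)\ge\max_{\mathcal C}\ell_N-\beta_N\}$.
> 3. Set $q\leftarrow1/(N+1)$, then $V\leftarrow\mathcal L^{\lceil q^{-1}\log(1/q)\rceil}0$, then $b\leftarrow\max\{1,\|V\|_\infty\}$.

An interval may span several episodes, and we call $b$ its *scale*. Since $2qb\le\bar w_t\le3b$, an interval that starts after $N$ steps satisfies
$$\sum_t\bar w_t\le4b\qquad\text{and}\qquad\text{length}\le N+1.\tag{1}$$

The function $\ell_N$ is concave, so $\mathcal C$ stays nonempty, compact and convex. Running $T$ steps takes $\mathrm{poly}(T,|\mathcal S|,|\mathcal A|)$ convex programs. As in earlier work on DEVI, we assume that they are solved exactly.

For general costs we run several copies of Algorithm 1, each on its own data.

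> **Algorithm 2: Meta-LIVIS$(K,\delta)$**
>
> Let $\mathcal N=\{2^i\log(4/\delta):i=0,1,\dots\}$. For $n\in\mathcal N$, learner $n$ is LIVIS$(e^{-n},e^{-n})$, with current value function $V^{(n)}$ and scale $b^{(n)}$. Set $\gamma_n=201dn$ and $\Lambda=1$. Repeat, stopping as soon as $K$ episodes have ended.
>
> 1. Let $\bar b^{(n)}=\max_{n'\ge n}b^{(n')}$. While $\Lambda<\min_n\bar b^{(n)}(\gamma_n\sqrt K+\gamma_n^2)$, double $\Lambda$.
> 2. Call $n$ *eligible* if $\gamma_n^2b^{(n)}\le\Lambda$. Choose an eligible $n$ minimizing
> $$I^{(n)}=V^{(n)}(s_{\rm init})+2(\gamma_nb^{(n)})^2/\Lambda.$$
> 3. Run one interval of learner $n$ from the current state. If its step count then satisfies $N+1>e^{2n}$, *retire* it by setting $b^{(n)}=\infty$.

Unused learners have $V^{(n)}=0$ and $b^{(n)}=1$, so only finitely many need to be stored. The minimum in Line 1 is therefore finite and attained, and its minimizer is eligible in Line 2.

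### 4.2 Comparison with LEVIS$^{++}$ (Di et al., 2023)

LEVIS$^{++}$ regresses the powers $V^{2^l}$ on their features, with weights normalized by powers of $B$. It needs $\log_2(5B/c_{\min})$ such regressions. Thus $B$ and $c_{\min}$ are built into its estimator, and the regret scales with $B$ even when $B\gg B_*$.

For general costs it takes $\rho=1/(KT_*)$. Without $T_*$, neither side of this trade-off is safe. A large $\rho$ creates a bias of up to $\rho KT_*$, while a small one multiplies the bound by powers of $\log(1/\rho)$.

### 4.3 Our Key Techniques

**Weights Only in the Analysis.** The likelihood involves no value function, so it needs no scale. We show that $\mathcal C$ nevertheless lies in a regression ellipsoid whose weights use the *true* variances. As in Zhou and Gu (2022), the weights combine variance and uncertainty, but here they are never computed.

**Replanning by Accumulated Width.** Since that ellipsoid is unknown, we cannot replan when its determinant doubles. We replan instead when the accumulated width reaches $b$. The estimation error of an interval and the cost of changing value functions are then both $O(b)$.

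**Penalized Choice of the Perturbation.** Meta-LIVIS charges each learner a penalty that pays for its own exploration, as in the unbalanced indices of Lattimore (2015). As usual in model selection (Pacchiano et al., 2020), the price is polynomial in the complexity of the right model. Here that complexity is only logarithmic in $T_*$. A further difficulty is that learners with large $\rho$ can have scales far above $B_*$, which Line 1 and the eligibility rule handle.

## 5. Main Results

**Theorem 5.1 (Positive costs).** Suppose that $c_{\min}>0$. Let $K\ge1$, $\delta\in(0,1)$ and $\iota=\log\frac{2dKB_*}{c_{\min}\delta}$. With probability at least $1-4\delta$, LIVIS$(0,\delta)$ satisfies
$$R_K=O\Big(d\iota\sqrt{\min\{\mathrm{Var}_K,\;B_*V^*(s_{\rm init})K\}}+d^2B_*\iota^2\Big),$$
and it takes $O\big((K+d^2\iota^2)B_*/c_{\min}\big)$ steps.

**Remark 5.2.** Since $V^*(s_{\rm init})\le B_*$, this gives the bound of Di et al. (2023, Theorem 5.1) with $B_*$ in place of $B$, and without knowing $B$ or $c_{\min}$. For deterministic transitions it gives $R_K=O(d^2B_*\iota^2)$. For general costs with known $T_*$, applying it to $c_\rho$ with $\rho=1/(KT_*)$ also removes $B$ from their second theorem.

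**Theorem 5.3 (General costs).** Let $\delta\in(0,1)$, and run Meta-LIVIS$(2^r,\delta/2^{r+2})$ afresh for $r=0,1,2,\dots$. Let $\iota=\log(2dKT_*/\delta)$. With probability at least $1-\delta$, for all $K\ge1$,
$$R_K=O\big(dB_*\sqrt K\,\iota^3+d^2B_*\iota^5\big).$$

**Remark 5.4.** Meta-LIVIS may take a very large number of cheap steps. The two-action example of Chen et al. (2023) shows that every algorithm with such a guarantee must do so.

Let one action reach $g$ at cost $1$, and let a free action reach $g$ with probability $p$. Suppose that for $p=0$ an algorithm finishes $K$ episodes within $n$ steps with probability at least $1/2$. For $p=1/(2n)$ we have $T_*=2n$, and its regret is $K$ with probability at least $(1-p)^n/2\ge1/4$. A high-probability bound of $\sqrt K\,\mathrm{polylog}(KT_*)$ therefore forces $n\ge\exp(K^{\Omega(1)})$.

**Theorem 5.5 (Lower bound).** There are absolute constants $d_0,c_0>0$ such that the following holds for all integers $d\ge d_0$ and $B,L\ge1$. There is a family of linear mixture SSPs with common features and costs, with $B\le B_*\le4B$ and $1/c_{\min}=\Theta(81^L\log(dL))$, such that for every algorithm and every $K\ge1$, some member has
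$$\mathbb E[R_K]\ge c_0\,\frac{d^2BL}{\log(dL)}.$$

**Remark 5.6.** Taking $L=\lceil\log d\rceil$ gives $\Omega(d^2B_*)$ with $1/c_{\min}=\mathrm{poly}(d)$. Min et al. (2022) give $\Omega(dB_*\sqrt K)$ for $K\ge d^2$. Together these show that Theorems 5.1 and 5.3 are minimax optimal up to logarithmic factors for every $K$.

Now fix $d$ and $B$ and let $L$ grow. Since $T_*\le B_*/c_{\min}$, the regret grows at least as fast as $\log T_*/\log\log T_*$, already for $K=1$.

## 6. Proof Sketch

We state four lemmas about one copy of LIVIS$(\rho,\delta)$. They remain valid when other learners act between its intervals. Complete proofs are in the appendix.

### 6.1 Analysis of DEVI

Let $h_t(\theta)=\mathsf H^2(\mathbb P_\theta(\cdot|s_t,a_t),\mathbb P(\cdot|s_t,a_t))$.

**Lemma 6.1.** With probability at least $1-\delta$, the following hold in every interval, where $N$ is the number of steps before it.

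- (a) $\theta^*\in\mathcal C$, and $\sum_{t\le N}h_t(\theta)\le2\beta_N$ for all $\theta\in\mathcal C$.
- (b) $V(g)=0$ and $0\le V\le V^*+\rho T_*$.
- (c) Each step satisfies $c_\rho(s_t,a_t)+\mathbb PV(s_t,a_t)\le V(s_t)+\bar w_t$.

### 6.2 Regret Decomposition

Let $V_j$ and $b_j$ be the value function and scale of interval $j$. For a step $t$ in that interval, let $\sigma_t^2=\mathbb VV_j(s_t,a_t)$. Over the steps of the interval played so far, let $C_j=\sum c_\rho(s_t,a_t)$ and $S_j=\sum\sigma_t^2$, and let $k_j$ be the number of arrivals at $g$.

**Lemma 6.2.** Let $0\le\eta\le1/b_j$. Put $F=V_j+\eta(2b_jV_j-V_j^2)$ and $\xi_t=F(s_t')-\mathbb PF(s_t,a_t)$. Then $|\xi_t|\le2b_j$, and the conditional variance of $\xi_t$ is at most $9\sigma_t^2$. Under the event of Lemma 6.1,
$$C_j+\eta S_j\le k_j(1+2\eta b_j)V_j(s_{\rm init})+14b_j+\sum_t\xi_t .$$

**Bounding the Scales.** Apart from a martingale, the regret is thus controlled by $\sum_jb_j$. Define $G_N=1220\,d\beta_N\log(N+1)$.

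**Lemma 6.3.** Assume the event of Lemma 6.1. After $N\ge1$ steps, let $\mathcal J$ be any collection of intervals, possibly including the current one, whose scales are at most $B$. Then
$$\sum_{j\in\mathcal J}b_j\le\sqrt{G_N\sum_{j\in\mathcal J}S_j}+5G_NB .$$

**Bounding the Cost and the Variance.** Combining the last two lemmas gives the following.

**Lemma 6.4.** Let $B=B_*+\rho T_*$. With probability at least $1-2\delta$, the event of Lemma 6.1 holds and, after any number $N\ge1$ of steps containing $k$ arrivals at $g$,
$$\sum_jC_j+\frac1{2B}\sum_jS_j\le3k\big(V^*(s_{\rm init})+\rho T_*\big)+302\,G_NB .$$

Theorem 5.1 uses Lemma 6.2 with $\eta=0$. Theorem 5.3 uses it with $\eta=\gamma_n^2/\Lambda$, so that the term $\eta S_j$ cancels the exploration cost of learner $n$.

## 7. Conclusions

The minimax regret of linear mixture SSPs is $\tilde\Theta(dB_*\sqrt K+d^2B_*)$, and it can be attained without knowing $B_*$, $T_*$, $c_{\min}$ or $K$. Two questions remain: the exact powers of the logarithms, and whether the dependence on $T_*$ can be confined to the additive term.

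## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $\mathcal C_j,V_j,b_j,q_j$ | Confidence set, value function, scale and damping in interval $j$ |
| $C_j,S_j,k_j$ | Perturbed cost, total variance and goal arrivals in interval $j$ |
| $w_t,\bar w_t$ | Width at step $t$, without and with the term $2qb$ |
| $G_N$ | $1220\,d\beta_N\log(N+1)$; for $N\geq1$ it is at least $\log(4\sqrt N/\delta)>1$ |

At step $t$, the expressions $\mathbb Pf$ and $\mathbb Vf$ are evaluated at $(s_t,a_t)$. When a martingale increment is bounded only because of Lemma 6.1(b), we multiply it by the predictable indicator that (b) holds in the current interval. This changes nothing on the event of that lemma.

## Appendix B. Proof of Theorem 5.1 and Theorem 5.3

### B.1 Proof of Theorem 5.1

Here $\rho=0$. Write $B=B_*$ and assume the event of Lemma 6.4.

**Number of steps.** Every time $N$ within the first $K$ episodes satisfies $c_{\min}N\le3KB+302G_NB$. Since $G_N=O(d^2\log^2((N+1)/\delta))$, the total length $T$ is at most polynomial in $dKB/(c_{\min}\delta)$. Hence $G:=G_T=O(d^2\iota^2)$, and the stated bound on $T$ follows.

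Put $X=\sum_jb_j$ and $S=\sum_jS_j$. Lemmas 6.3 and 6.4 give
$$X\le\sqrt{GS}+5GB,\qquad S\le6BKV^*(s_{\rm init})+604GB^2.\tag{2}$$

**Regret in terms of $S$.** Lemma 6.2 with $\eta=0$ and Lemma 6.1(b) give $R_K\le14X+\sum_t\xi_t$. Here $|\xi_t|\le B$, and $\xi_t$ has conditional variance $\sigma_t^2$. Apply Lemma G.1 with $\lambda=2^{-r}/B$ and confidence $\delta/2^{r+1}$. With probability at least $1-\delta$, for all integers $r\ge0$,
$$\sum_t\xi_t\le\frac{S}{2^rB}+2^rB\log(2^{r+1}/\delta).$$
Take the least $r$ with $2^rB\ge\sqrt{S/G}$. Then $2^rB\le B+2\sqrt{S/G}$. Also $2^r\le2\sqrt T$ because $S\le TB^2$, so the logarithm is at most $G$. Therefore $\sum_t\xi_t\le3\sqrt{GS}+GB$, and
$$R_K\le17\sqrt{GS}+71GB.\tag{3}$$
Together with (2), this proves the bound involving $V^*(s_{\rm init})$.

**Comparing $S$ with $\mathrm{Var}_K$.** We bound the variance of the estimation error by telescoping, as in Tarbouriech et al. (2021). For $t$ in interval $j$, let $D_t=V^*-V_j$, which takes values in $[0,B]$. With $Y=\sum_t\mathbb VD_t$, we have $S\le2\mathrm{Var}_K+2Y$.

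The Bellman equation for $V^*$ and Lemma 6.1(c) give $D_t(s_t)-\mathbb PD_t\le\bar w_t$. Hence $D_t(s_t)^2-(\mathbb PD_t)^2\le2B\bar w_t$. Writing $\zeta_t=\mathbb PD_t^2-D_t(s_t')^2$ and using (1),
$$Y\le\sum_t\zeta_t+\sum_t\big(D_t(s_t')^2-D_t(s_t)^2\big)+8BX .$$

Since $s_T'=g$, the middle sum is at most $\sum_{t<T}\big(D_t(s'_t)^2-D_{t+1}(s_{t+1})^2\big)$. A term with $s_t'=g$ is nonpositive. Any other term vanishes unless a new interval $j$ starts at time $t+1$, in which case it is at most $2Bb_j$. The middle sum is thus at most $2BX$.

We have $|\zeta_t|\le B^2$, and the conditional variance of $\zeta_t$ is at most $4B^2\,\mathbb VD_t$. Lemma G.1 with $\lambda=1/(8B^2)$ gives $\sum_t\zeta_t\le Y/2+8GB^2$ with probability at least $1-\delta$. So $Y\le20BX+16GB^2$, and (2) yields
$$S\le2\mathrm{Var}_K+40B\sqrt{GS}+232GB^2 .$$
It follows that $S\le4\mathrm{Var}_K+2064GB^2$. Substituting into (3) completes the proof. ∎

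### B.2 Proof of Theorem 5.3

We first analyze one call of Meta-LIVIS$(K,\delta)$. Since $\sum_{n\in\mathcal N}e^{-n}\le\delta/3$, the events of Lemma 6.4 hold for all learners with probability at least $1-\delta$. Assume that they do.

By (1) and the retirement rule, learner $n$ always has $N+1\le2e^{2n}\le e^{3n}$. Hence $\beta_N\le11dn$ and
$$G_N\le1220\cdot33\,d^2n^2\le\gamma_n^2 .\tag{4}$$

**Step 1: Learners with large $n$ are reliable.** Let $n_*$ be the least element of $\mathcal N$ with $n_*\ge2\log(10^8d^2KT_*)$. Then $n_*=O(\iota)$. For $n\ge n_*$ we have $e^{-n}T_*\le1/K$.

Such a learner never retires. If it did, its perturbed cost would exceed $e^{-n}(e^{2n}-1)>e^n-1$. But Lemma 6.4, (4) and $n^2\le3e^{n/2}$ bound this cost by
$$6KB_*+604\gamma_n^2B_*\le610\gamma_n^2KT_*\le\tfrac34e^n.$$
By Lemma 6.1(b), at all times and for all $n\ge n_*$,
$$b^{(n)}\le2B_*,\qquad V^{(n)}(s_{\rm init})\le V^*(s_{\rm init})+1/K.\tag{5}$$

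Consequently $\Lambda\le\Lambda_*:=4B_*(\gamma_{n_*}\sqrt K+\gamma_{n_*}^2)$. Only finitely many learners are ever eligible, and each takes finitely many steps. Since an eligible learner always exists, all $K$ episodes end.

**Step 2: The chosen index is small.** We claim that the index $I$ of the chosen learner always satisfies
$$I\le V^*(s_{\rm init})+(1+3n_*^2\Lambda)/K.\tag{6}$$
Let $m$ be the minimizer in Line 1. It is eligible, and $\gamma_m\bar b^{(m)}\le\Lambda/\sqrt K$.

- Suppose that $m\ge n_*$. Then (5) gives $I\le I^{(m)}\le V^*(s_{\rm init})+(1+2\Lambda)/K$.
- Suppose that $m<n_*$ and $n_*$ is eligible. We have $b^{(n_*)}\le\bar b^{(m)}$ and $\gamma_{n_*}\le n_*\gamma_m$. So (5) gives $I\le I^{(n_*)}\le V^*(s_{\rm init})+(1+2n_*^2\Lambda)/K$.
- Suppose that $m<n_*$ and $n_*$ is not eligible. Then $\gamma_m\bar b^{(m)}\sqrt K\le\Lambda<n_*^2\gamma_m^2\bar b^{(m)}$, so $\sqrt K<n_*^2\gamma_m$. Since $m$ is eligible,
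$$I\le I^{(m)}\le3b^{(m)}\le\frac{3\Lambda}{\gamma_m\sqrt K}\le\frac{3n_*^2\Lambda}K .$$

This proves (6).

**Step 3: The cost of one phase.** A phase consists of the intervals played with one value of $\Lambda$. In an interval of learner $n$, apply Lemma 6.2 with $\eta=\gamma_n^2/\Lambda$. Eligibility gives $\eta\le1/b_j$. Moreover, $(1+2\eta b_j)V_j(s_{\rm init})\le I_j$, where $I_j$ is the index with which the interval was chosen.

Let $X^{(n)}$ and $S^{(n)}$ be the sums of $b_j$ and $S_j$ over the intervals of learner $n$ in the phase. At any time, the cost of the phase is at most
$$\sum_jk_jI_j+\sum_n\Big(14X^{(n)}-\frac{\gamma_n^2}\Lambda S^{(n)}\Big)+\sum_t\xi_t .$$

Lemma 6.3 with $B=\Lambda/\gamma_n^2$, together with (4), gives
$$14X^{(n)}\le14\gamma_n\sqrt{S^{(n)}}+70\Lambda\le\frac{\gamma_n^2}{2\Lambda}S^{(n)}+168\Lambda .$$
Also $|\xi_t|\le2b_j\le\Lambda$. Apply Lemma G.1 with $\lambda=1/\Lambda$ and confidence $\delta/(2\Lambda)$. With probability at least $1-\delta$, in all phases and at all times,
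$$\sum_t\xi_t\le\frac9\Lambda\sum_nS^{(n)}+\Lambda\log(2\Lambda/\delta).$$

Since $9\le\gamma_n^2/2$, the total coefficient of each $S^{(n)}$ is nonpositive. At most $\log\Lambda$ learners have $\gamma_n^2\le\Lambda$. The phase therefore costs at most $\sum_jk_jI_j+169\Lambda\log(2\Lambda/\delta)$.

**Step 4: Summation.** Sum over the powers of two $\Lambda\le\Lambda_*$ and use (6). With probability at least $1-2\delta$, for all $k\le K$,
$$R_k\le1+3n_*^2\Lambda_*+338\Lambda_*\log(2\Lambda_*/\delta)=O\big(dB_*\sqrt K\iota^3+d^2B_*\iota^4\big).$$

Now apply this to the calls in the theorem. Their failure probabilities sum to $\delta$. The first $K$ episodes involve only the $O(\iota)$ calls with $2^r\le K$, and the terms $2^{r/2}$ sum to $O(\sqrt K)$. ∎

## Appendix C. Proof of Theorem 5.5

To finish an episode, the learner will have to guess $L$ digits of a hidden vector. Each digit takes about $d^2/\log(dL)$ failed attempts to learn, and each failure costs $B$.

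**Construction.** Let $m=d-1$. Take a maximal set $\mathcal W\subseteq\{\pm1\}^m$ such that $\langle u,v\rangle\le m/2$ for distinct $u,v\in\mathcal W$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-m/8}$ of the cube. Hence $|\mathcal W|\ge e^{m/8}$.

An instance is specified by digits $v^1,\dots,v^L\in\mathcal W$. Put $\vartheta=\sum_l9^{-l}v^l$ and $\theta^*=(\vartheta,1)$. A *flip in direction* $u$ is a sign $y\in\{\pm1\}$ with mean $\langle u,\vartheta\rangle/m$.

Let $r=\lceil128\log(8m^2L)\rceil$. An action at $s_{\rm init}$ is a guess $(u^1,\dots,u^L)\in\mathcal W^L$, and it starts an *attempt*. Actions have no effect elsewhere. The attempt runs tests $l=1,\dots,L$ in order. Test $l$ makes $81^lr$ flips in direction $u^l$, one per step, and it passes if their average is at least
$$\frac1m\Big\langle u^l,\sum_{k<l}9^{-k}u^k\Big\rangle+\frac34\,9^{-l}.$$

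The state records the guess and the outcomes in the current attempt. If all tests pass, the agent reaches $g$. At the first failure it enters a chain of $B$ states of cost $1$ that leads back to $s_{\rm init}$. Every other step costs $c_{\min}=(1+\sum_l81^lr)^{-1}$.

The outcome $y$ of a flip has feature $(yu/(2m),1/2)$, and a deterministic transition has feature $(0,1)$. Features of outcomes that lead to the same state are added. Assumption 3.1 then holds.

**The tests are accurate.** Suppose that $u^k=v^k$ for all $k<l$. Since $\sum_{k>l}9^{-k}\le9^{-l}/8$, the mean of a flip in test $l$ is at least $9^{-l}/8$ above the threshold if $u^l=v^l$. Otherwise it is at least $9^{-l}/8$ below. By Hoeffding's inequality, the test errs with probability at most $e^{-r/128}\le1/(8m^2L)$.

The correct guess therefore fails with probability at most $1/8$, so repeating it is a proper policy. An attempt costs at most $1$ outside the chain, which gives $V^*(s_{\rm init})\le(8+B)/7\le2B$. Hence $B\le B_*\le1+B+2B\le4B$.

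**Learning one digit needs many flips.** Draw the digits independently and uniformly. Extend the algorithm arbitrarily so that it makes infinitely many attempts. Let $\tau_l$ be the first attempt whose first $l$ digits are correct, with $\tau_0=1$. Put $n_l=\lfloor81^lm^2/1024\rfloor$. Let $E_l$ be the event that $\tau_l<\infty$, that $\tau_l-\tau_{l-1}\le m^2$, and that at most $n_l$ flips precede attempt $\tau_l$. We claim that $\Pr(E_l)\le1/8$.

Condition on the algorithm's random seed and on all digits except $v^l$. The first $n_l$ outcomes $y=(y_t)$ determine every guess preceded by at most $n_l$ flips. They also determine whether $\tau_{l-1}$ is among these attempts, and its value if so. Thus they determine a list $\mathcal U(y)$ of at most $m^2+1$ digits that contains $v^l$ on $E_l$.

Given the past and $v^l=z$, the outcome $y_t$ has probability
$$p_t(z)=\tfrac12\big(1+y_t(\alpha_t+9^{-l}\langle u_t,z\rangle/m)\big),$$
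where the direction $u_t$ and the number $\alpha_t\in[-\frac18,\frac18]$ are determined by the past. On $[-1,1]^m$, the function $-\log p_t$ is convex, with gradient norm at most $2\cdot9^{-l}/\sqrt m$.

Let $z_t$ be the iterates of Lemma G.3 for these functions, with $D=\sqrt m$. Each $z_t$ depends only on earlier outcomes, so $Q(y)=\prod_tp_t(z_t)$ is a probability distribution. For every $y$ and every $v\in\mathcal W$,
$$\prod_tp_t(v)\le e^{2\cdot9^{-l}\sqrt{n_l}}\,Q(y)\le e^{m/16}Q(y).$$
Therefore, for $d\ge d_0$,
$$\Pr(E_l)\le\frac{e^{m/16}}{|\mathcal W|}\sum_yQ(y)\,|\mathcal U(y)|\le(m^2+1)e^{-m/16}\le\frac18 .$$

**Counting attempts.** By Markov's inequality, with probability at least $3/4$ at most half of the events $E_l$ occur. With probability at least $7/8$, none of the first $m^2L$ attempts passes the test of its first wrong digit. Assume both events, and let $M$ be the number of attempts in the first episode.

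Suppose that $M\le m^2L$. Then attempt $M$ is entirely correct, so $\tau_L\le M$. Put $M_k=\tau_k-\tau_{k-1}$. An attempt with index in $[\tau_{k-1},\tau_k)$ fails by test $k$, so it uses at most $2r\,81^k$ flips. Thus every $l$ for which $E_l$ does not occur satisfies
$$\sum_{k\le l}81^{k-l}M_k\ge\frac{m^2}{2048r}.$$
The left sides, summed over all $l$, total at most $2\sum_kM_k\le2(M-1)$. Hence
$$M-1\ge\frac{m^2L}{8192r}.$$
This inequality also holds when $M>m^2L$.

The first episode therefore has expected cost at least $\frac58Bm^2L/(8192r)$, while $V^*(s_{\rm init})\le2B$. Later episodes have nonnegative expected regret. Since $r=O(\log(dL))$, the claimed bound holds on average over the digits when $d_0$ is large enough. It therefore holds for some instance. ∎

## Appendix D. Proof of Lemma 6.1

**(a)** We combine the standard Hellinger argument for likelihoods (Zhang, 2006) with the shrinking argument of Blum and Kalai (1999). Define
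$$Z_N(\theta)=\exp\Big(\tfrac12\big(\ell_N(\theta)-\ell_N(\theta^*)\big)+\sum_{t\le N}h_t(\theta)\Big).$$
The conditional mean of $\sqrt{\mathbb P_\theta/\mathbb P}$ at step $t$ is $1-h_t(\theta)\le e^{-h_t(\theta)}$. So $Z_N(\theta)$ is a nonnegative supermartingale, which we hold constant while other learners act.

Let $\mu$ be the uniform distribution on $\Theta$ within its affine hull. By Ville's inequality, with probability at least $1-\delta$ we have $\int Z_N\,d\mu\le1/\delta$ for all $N$.

Fix $N\ge1$ and $\theta\in\Theta$, and let $\varepsilon=1/(N+1)$. The set $(1-\varepsilon)\theta+\varepsilon\Theta$ has $\mu$-measure at least $\varepsilon^d$. Each $\theta'$ in it satisfies $\mathbb P_{\theta'}\ge(1-\varepsilon)\mathbb P_\theta$. This has two consequences:

- $\ell_N(\theta')\ge\ell_N(\theta)-1$.
- The squared Hellinger distance between $\mathbb P_\theta(\cdot|s,a)$ and $\mathbb P_{\theta'}(\cdot|s,a)$ is at most $1-\sqrt{1-\varepsilon}\le\varepsilon$. By the triangle inequality, $h_t(\theta')\ge h_t(\theta)/2-\varepsilon$.

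Hence $\log Z_N(\theta')\ge\frac12\big[\ell_N(\theta)-\ell_N(\theta^*)+\sum_th_t(\theta)\big]-\frac32$. Integrating over $\theta'$ gives
$$\ell_N(\theta)-\ell_N(\theta^*)+\sum_{t\le N}h_t(\theta)\le\beta_N\qquad\text{for all }N\text{ and all }\theta\in\Theta.\tag{7}$$

In particular, $\theta^*$ is never removed from $\mathcal C$. Every $\theta$ that survives the update at time $N$ then has $\ell_N(\theta)\ge\ell_N(\theta^*)-\beta_N$, and (7) gives (a).

**(b)** Let $U$ be the cost-to-go of $\pi^*$ under $c_\rho$. Then $U(g)=0$ and $0\le U\le V^*+\rho T_*$. Since $\theta^*\in\mathcal C$, we have $\mathcal LU\le U$. The operator $\mathcal L$ is monotone, so $0\le\mathcal L^i0\le U$ for all $i$.

**(c)** The operator $\mathcal L$ is a $(1-q)$-contraction in the supremum norm, and $\|\mathcal L0\|_\infty\le1$. The number of iterations therefore ensures $\|\mathcal LV-V\|_\infty\le q$. This also holds in the first interval, where $q=1$. Since $\theta^*\in\mathcal C$ and $a_t$ is greedy,
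$$c_\rho(s_t,a_t)+\mathbb PV\le Q_V(s_t,a_t)+qb+w_t\le V(s_t)+q+qb+w_t\le V(s_t)+\bar w_t.\qquad∎$$

## Appendix E. Proof of Lemma 6.3

Let $U_j=S_j+4b_j^2$ and $\beta=\beta_N$. We first show that
$$\sum_{j\text{ completed}}b_j^2/U_j\le G_N.\tag{8}$$

**An ellipsoid containing $\mathcal C_j$.** For $t$ in interval $j$, let $x_t=\phi_{V_j}(s_t,a_t)$ and $u_t=\sigma_t^2+b_j\bar w_t$. Define
$$\Sigma_j=\mathbf I+\sum_{t\text{ before interval }j}x_tx_t^\top/u_t .$$
Take $\theta\in\mathcal C_j$ and a step $t$ before interval $j$. The confidence sets are nested and contain $\theta^*$, so $|\langle x_t,\theta-\theta^*\rangle|\le w_t$. Lemma G.2 then gives $\langle x_t,\theta-\theta^*\rangle^2\le8h_t(\theta)u_t$. By Lemma 6.1(a),
$$\|\theta-\theta^*\|_{\Sigma_j}^2\le4d+16\beta\le19\beta .$$
It follows that $w_t^2\le76\beta\|x_t\|^2_{\Sigma_j^{-1}}$ for every step $t$ in interval $j$.

**Long intervals.** An interval of length at least $1/(4q_j)$ increases one plus the step count by a factor of at least $5/4$. There are at most $5\log(N+1)$ such intervals, and each contributes at most $1/4$ to (8).

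**Short intervals.** Any other completed interval has $\sum_tw_t\ge b_j/2$. It also has $\sum_tu_t\le U_j$ by (1). By the Cauchy–Schwarz inequality,
$$\frac{b_j^2}4\le U_j\sum_t\frac{w_t^2}{u_t}\le76\beta\,U_j\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_{j+1}-\Sigma_j)\big).$$

We now use a determinant potential, as in Abbasi-Yadkori et al. (2011). We have $\det(\mathbf I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, and $\log(1+x)\ge x/2$ on $[0,1]$. Therefore
$$\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}\ge\frac{b_j^2}{608\beta U_j}.$$
Moreover, $\|x_t\|_2^2/u_t\le db_j^2/(2q_jb_j^2)\le dN$. The log-determinant thus never exceeds $d\log(1+N^2)\le2d\log(N+1)$. Short intervals contribute at most $1216\,d\beta\log(N+1)$ in total, which proves (8).

**Conclusion.** Let $X$ and $S$ be the sums of $b_j$ and $S_j$ over the completed intervals in $\mathcal J$. By (8) and the Cauchy–Schwarz inequality,
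$$X^2\le G_N\sum_jU_j\le G_N(S+4BX).$$
Hence $X\le\sqrt{G_NS}+4G_NB$. An unfinished interval adds at most $B$. ∎

## Appendix F. Proof of Other Technical Lemmas

**Proof of Lemma 6.2.** Drop the index $j$, and let $f(x)=2bx-x^2$. On $[0,b]$, the function $f$ is increasing and $2b$-Lipschitz, with values in $[0,b^2]$. So $F=V+\eta f(V)$ is a $3$-Lipschitz function of $V$ with values in $[0,2b]$. This gives both claims about $\xi_t$.

We have the identity $\mathbb P[f(V)]=f(\mathbb PV)-\sigma_t^2$. Lemma 6.1(c) gives $\mathbb PV\le V(s_t)+\bar w_t$, and so
$$\sigma_t^2\le f(V(s_t))-\mathbb P[f(V)]+2b\bar w_t .$$
Multiply by $\eta$ and add Lemma 6.1(c) to obtain
$$c_\rho(s_t,a_t)+\eta\sigma_t^2\le F(s_t)-F(s_t')+\xi_t+3\bar w_t .$$

Now sum over $t$. The differences telescope except at arrivals at $g$, so they total at most $2b+kF(s_{\rm init})$. Finally, $F(s_{\rm init})\le(1+2\eta b)V(s_{\rm init})$, and $3\sum_t\bar w_t\le12b$ by (1). ∎

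**Proof of Lemma 6.4.** By Lemma 6.1(b), all scales are at most $B$. Let $S=\sum_jS_j$. Summing Lemma 6.2 with $\eta=1/B$ gives
$$\sum_jC_j+\frac SB\le3k\big(V^*(s_{\rm init})+\rho T_*\big)+14\sum_jb_j+\sum_t\xi_t .$$
By Lemma 6.3,
$$14\sum_jb_j\le14\sqrt{G_NS}+70G_NB\le\frac{S}{4B}+266G_NB.$$
By Lemma G.1 with $\lambda=1/(36B)$, with probability at least $1-\delta$ we have $\sum_t\xi_t\le S/(4B)+36G_NB$ at all times. Combining the three inequalities proves the lemma. ∎

## Appendix G. Auxiliary Lemmas

**Lemma G.1 (Freedman's inequality).** Let $\lambda>0$, and let $(\xi_t)$ be martingale differences for a filtration $(\mathcal F_t)$ with $|\xi_t|\le1/\lambda$. With probability at least $1-\delta$, for all $N$,
$$\sum_{t\le N}\xi_t\le\lambda\sum_{t\le N}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+\frac{\log(1/\delta)}\lambda .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\lambda\sum\xi_t-\lambda^2\sum\mathbb E[\xi_t^2|\mathcal F_{t-1}]\big)$ is a supermartingale. Apply Ville's inequality. ∎

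The next lemma is a form of the mean-to-variance inequality of K. Wang et al. (2024, Lemma 4.3).

**Lemma G.2.** Let $V$ take values in $[0,b]$. For distributions $p$ and $p'$, put $\Delta=|\mathbb E_{p'}V-\mathbb E_pV|$ and $\sigma^2=\mathrm{Var}_pV$. Then $\Delta^2\le8\mathsf H^2(p,p')(\sigma^2+b\Delta)$.

*Proof.* Write $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p(\sqrt{p'}-\sqrt p)$ and sum against $V-\mathbb E_pV$. The Cauchy–Schwarz inequality gives $\Delta\le2b\mathsf H^2+2\sqrt2\,\sigma\mathsf H$. Multiply by $\Delta$ and use $2\sqrt2\,\sigma\mathsf H\Delta\le\Delta^2/2+4\sigma^2\mathsf H^2$. ∎

**Lemma G.3 (Zinkevich, 2003).** Let $f_1,\dots,f_n$ be convex functions on a closed convex set containing $0$, with gradient norms at most $\Gamma$. Run projected online gradient descent from $z_1=0$ with step size $D/(\Gamma\sqrt n)$. Then, for every $z$ in the set with $\|z\|_2\le D$,
$$\sum_{t=1}^n\big(f_t(z_t)-f_t(z)\big)\le D\Gamma\sqrt n.$$
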